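# Minimax Rates for Statistical Estimation from Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with $n$ binary labels that form a single sample of an Ising model. The interaction matrix $A$ is known, the inverse temperature is unknown, and the external field comes from a general function class. Dagan, Daskalakis, Dikkala, Goel and Kandiros bounded the squared error of maximum pseudo-likelihood by an entropy term divided by $\|A\|_F^2$. We give an estimator whose squared error, with no high-temperature assumption, is of order

$$\frac Dn+\frac{\log(1/\delta)}{\|A\|_F^2}+\frac{D^2}{\|A\|_F^4}$$

with probability $1-\delta$, where $D/n$ is the classical entropy rate for independent labels. We prove a matching worst-case lower bound for all values of $n$, $D$, $\|A\|_F$ and small $\delta$, with no logarithmic gap. We also show that maximum pseudo-likelihood can miss this rate by a polynomial factor. As consequences we obtain faster rates for linear, sparse linear and neural network classes.

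## 1 Introduction

Most guarantees in supervised learning require the labels to be independent once the features are given. This requirement fails when observations are collected on a network whose members influence each other. A standard alternative draws the labels $\sigma\in\{\pm1\}^n$ jointly, given features $x_1,\dots,x_n$, from the Ising model

$$\mathbb P_{h,\beta}[\sigma]\propto\exp\Big(\frac\beta2\,\sigma^\top A\sigma+\sum_{i=1}^n h_i\sigma_i\Big),\qquad h_i=f_\theta(x_i).\tag{1}$$

The matrix $A$ describes the network and is known. The task is to recover the regression function and the interaction strength $\beta$ from one draw of $\sigma$.

The most general result we know for this task is Theorem 6 of Dagan, Daskalakis, Dikkala, Goel and Kandiros [DDDGK21]. In its worst-case form, $\|A\|_F^2$ takes the place of the sample size. For the normalized adjacency matrix of a regular graph, $\|A\|_F^2$ equals $n$ divided by the degree, so the whole error bound is multiplied by the degree.

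We show that this multiplicative loss can be avoided. The cost of dependence is additive, and the complexity of the class enters that cost only at second order.

### 1.1 Overview of Results

**Assumptions 1 (and notation).** The matrix $A\ne0$ is symmetric, has zero diagonal, and satisfies $\|A\|_\infty=\max_i\sum_j|A_{ij}|\le1$. The set $\mathcal H=\{(f_\theta(x_i))_{i\le n}:\theta\in\Theta\}$ lies in $[-M,M]^n$. We observe $\sigma\sim\mathbb P_{h^*,\beta^*}$ with $h^*\in\mathcal H$ and $|\beta^*|\le B$. For $\delta\in(0,1/2]$ we write

$$F=\|A\|_F^2\le n,\qquad \ell=\log(e/\delta),\qquad \mathrm{Err}=\tfrac1n\|\hat h-h^*\|^2+(\hat\beta-\beta^*)^2,$$

where $(\hat h,\hat\beta)$ is the estimator of Section 2. Vector norms are Euclidean. We let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H$ in the distance $\|h-h'\|/\sqrt n$. The symbols $\lesssim$, $C$ and $1/c$ involve only factors that are at most singly exponential in $M+B$.

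The factor $1/2$ in (1) gives the conditional laws used in the pseudo-likelihood of [DDDGK21]. Their theorem states that, with probability $1-\delta$, the maximum pseudo-likelihood estimator (MPLE) satisfies

$$\tfrac1n\|h_{\rm MPLE}-h^*\|^2\lesssim\mathcal C_1\inf_{\epsilon\ge0}\Big(\log\frac n\delta+n\epsilon+\log\mathcal N(\epsilon)\Big).\tag{2}$$

The same holds for $\beta$ with $\mathcal C_2$ in place of $\mathcal C_1$. The instance-dependent quantities $\mathcal C_1,\mathcal C_2\lesssim1/F$ are recalled in Section 3.2. Their lower bound is of order $\mathcal C_1$, which leaves a gap equal to the whole infimum in (2).

We begin with three consequences of our general result, Theorem 4. Each is stated under Assumptions 1 and holds with probability at least $1-\delta$.

**Theorem 1 (Linear Class).** *If $f_\theta(x)=\theta^\top x$ with $x\in\mathbb R^d$, then*

$$\mathrm{Err}\lesssim\frac dn+\frac\ell F+\frac{d^2}{F^2}.$$

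The earlier bound was $(d\log n+\ell)/F$. Let $X$ be the matrix with rows $x_i$. As usual, a lower bound on the eigenvalues of $X^\top X/n$ turns Theorem 1 into a bound for $\theta$.

**Theorem 2 (Sparse Linear Class).** *Let $f_\theta(x)=\theta^\top x$ and $s\ge1$.*

*(a) If $\|\theta\|_0\le s\le d$ on $\Theta$, then Theorem 1 holds with $s\log(ed/s)$ in place of $d$.*

*(b) If $\|\theta\|_1\le s$ on $\Theta$ and $\|x_i\|_\infty\le M$, then*

$$\mathrm{Err}\lesssim s\sqrt{\frac{\log 2d}n}+\frac\ell F+\frac{ns^2\log 2d}{F^2}.$$

**Theorem 3 (Neural Networks).** *Let $f_\theta$ range over the networks of [BFT17, Theorem 3.3], with all layer dimensions at most $d$ and with norm bounds that give spectral complexity at most $\mathcal R\ge1$. If $\frac1n\sum_i\|x_i\|^2\le1$, then the bound of Theorem 2(b) holds with $\mathcal R$ in place of $s$.*

Keeping only the dependence on $n$ and $F$, Theorems 2(b) and 3 replace the earlier rate $n^{2/3}/F$ by $n^{-1/2}+n/F^2$. Theorems 1–3 are proved in Appendix D.

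The general result uses a complexity measure that covers both nets and finite-dimensional models, in the spirit of [BBM99].

**Definition 1.** A set $\mathcal S\subseteq\mathcal H$ is a *sieve of cost $D$* if there are $\epsilon\ge0$ and integers $p\ge0$, $N\ge1$ such that:

- every $h\in\mathcal H$ is within Euclidean distance $\epsilon\sqrt n$ of a point of $\mathcal S$;
- $\mathcal S$ lies in a union of $N$ affine subspaces of dimension at most $p$;
- $1+n\epsilon^2+p+\log N\le D$.

In particular, a minimal $\epsilon$-net is a sieve of cost $1+n\epsilon^2+\log\mathcal N(\epsilon)$.

**Theorem 4 (General Estimation Result).** *Under Assumptions 1, run the algorithm of Section 2 with a sieve of cost $D$. With probability at least $1-\delta$,*

$$\frac{\|\hat h-h^*\|^2}n\lesssim\min\Big\{\frac Dn+\frac\ell F+\frac{D^2}{F^2},\ \ \mathcal C_1(D+\ell)\Big\},$$

$$(\hat\beta-\beta^*)^2\lesssim\min\Big\{\frac\ell F+\frac{D^2}{F^2},\ \ \mathcal C_2(D+\ell)\Big\}.$$

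Theorem 4 is proved in Appendix B. The second entry of each minimum sharpens (2) on every instance: $n\epsilon$ becomes $n\epsilon^2$, and $\log n$ disappears.

The first entry is the main improvement. For constant $\delta$, it gives the independent-label rate $D/n$ as soon as $F\ge\max\{n/D,\sqrt{nD}\}$. For example, bounded Lipschitz functions on $[0,1]$ have $\log\mathcal N(\epsilon)\lesssim1/\epsilon$, so $D\lesssim n^{1/3}$. We obtain the classical rate $n^{-2/3}$ on every regular graph of degree at most $n^{1/3}$. At that degree, (2) with $\mathcal C_1\lesssim 1/F$ gives $n^{-1/6}$.

None of the three terms can be improved.

**Theorem 5 (Lower bound).** *Let $M=B=1$, let $1\le r\le n/2$ be an integer, and let $1\le D\le n$. There are a matrix $A$ with $r\le F\le2r$ and a convex, symmetric class $\mathcal H$ with a sieve of cost $D+2$, satisfying Assumptions 1, with the following property. For every $\delta\le1/16$ and every estimator $(h',\beta')$, each of the inequalities*

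$$\frac{\|h'-h^*\|^2}n\gtrsim\min\Big\{1,\frac Dn+\frac\ell F+\frac{D^2}{F^2}\Big\},\qquad(\beta'-\beta^*)^2\gtrsim\min\Big\{1,\frac\ell F+\frac{D^2}{F^2}\Big\}$$

*holds with probability at least $\delta$ under some $(h^*,\beta^*)\in\mathcal H\times[-1,1]$.*

A sharper analysis of the MPLE could not have given Theorem 4.

**Theorem 6 (The MPLE is suboptimal).** *Let $M=B=1$. There is a universal $C_0$ such that the following holds for all integers $C_0\le D\le r\le n/C_0$. There is an instance of Assumptions 1 with $r\le F\le 2r$ and $|\mathcal H|\le 2^D+1$ on which, with probability at least $0.9$, every MPLE satisfies*

$$\|h_{\rm MPLE}-h^*\|^2/n\gtrsim D/F.$$

For $D\asymp n^{1/3}$ and $F\asymp n^{2/3}$, the MPLE has squared error $\Omega(n^{-1/3})$ on this instance, while ours is $O(n^{-2/3})$. Theorems 5 and 6 are proved in Appendix C.

Our optimality claim concerns the worst pair $(A,\mathcal H)$ with given $n$, $F$ and $D$. A particular pair may admit a faster rate. We also do not optimize the dependence on $M$ and $B$.

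### 1.2 Related Work

Pseudo-likelihood is due to Besag [Bes74]. Its single-sample theory for general interaction matrices was developed in [Cha07, BM18, GM20], extended to covariates in [DDP19], and extended to classes of interaction matrices in [DDDK21]. The closest work is [DDDGK21]. From it we take the problem, the quantities $\mathcal C_1,\mathcal C_2$, the mean-field comparison at the end of Appendix B, and the block construction behind the $1/F$ lower bound.

For $\ell_0$-sparse linear models, Mukherjee, Niu, Halder, Bhattacharya and Michailidis [MNHBM21] obtain the classical rate by penalized pseudo-likelihood when $F\gtrsim n$. Theorem 2(a) reaches that rate on denser graphs when $s\log(ed/s)$ grows, although their estimator runs in polynomial time and ours searches over supports. Miles and Bhattacharya [MB26] debias functionals of a sparse $\theta$ on bounded-degree hypergraphs with known interactions. Other recent work treats limit theorems for conditionally centered sums [Deb25], local asymptotic minimaxity on inhomogeneous random graphs [MBCB26], and the MPLE with many samples [DKY25]. We know of no earlier upper or lower bound for Model (1) with the term $D^2/F^2$.

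Several of our tools adapt known ideas. The correction step is a network version of doubly robust odds-ratio estimation [TRR10], written with the exponential residuals of interaction screening [VMLC16]. Lemma 1 is a variant of Chatterjee's exchangeable-pairs bound [Cha05], with an entropy-duality step as in [PMT16]. We combine it with the method of mixtures [dlPKL04], and this replaces the conditioning argument of [DDDK21]. Hiding a variance inside a random mean by matching moments, as our lower bound does, is familiar from variance estimation [WBCL08].

**Roadmap.** Section 2 defines the estimator and Section 3 explains the proof. The appendices contain the complete arguments.

## 2 The Estimation Algorithm

For a candidate $(h,\beta)$, let $z=h+\beta A\sigma$ be the vector of local fields. Up to a constant, the negative log pseudo-likelihood is

$$\varphi(h,\beta)=\sum_i(\log\cosh z_i-\sigma_iz_i).$$

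We also use the edge statistics

$$\tau_{ij}=\sigma_i\sigma_j\exp(-\sigma_iz_i-\sigma_jz_j+\beta A_{ij}\sigma_i\sigma_j),$$

$$T(h,\beta)=\sum_{i,j}A_{ij}\tau_{ij},\qquad J(h,\beta)=\sum_{i,j}A_{ij}^2\,\sigma_i\sigma_j\tau_{ij}.$$

Given a sieve $\mathcal S$ of cost $D$, put $L=D+\ell$ and $\rho=C_\star(\sqrt{\ell/F}+L/F)$, where $C_\star=C_\star(M,B)$ is the constant in (11) below.

1. **Fit.** Let $(\bar h,\bar\beta)$ minimize $\varphi$ over $\mathcal S\times[-B,B]$.
2. **Correct.** Set $\tilde\beta=\bar\beta+T(\bar h,\bar\beta)/J(\bar h,\bar\beta)$.
3. **Refit.** Let $(\hat h,\hat\beta)$ minimize $\varphi$ over $\mathcal S\times\big([-B,B]\cap[\tilde\beta-\rho,\tilde\beta+\rho]\big)$. If this set is empty, return $(\bar h,\bar\beta)$.

It suffices to solve both minimizations to additive accuracy $1$. Step 2 takes time linear in $n$ plus the number of nonzero entries of $A$.

When $\Theta$ is convex, Steps 1 and 3 are convex programs in Theorem 1. They are also convex programs in Theorem 2(b), by Remark 1 in Appendix D. For other classes our guarantee is statistical only.

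## 3 Proof overview

### 3.1 The three steps

For a candidate $(h,\beta)$ write

$$b=\beta-\beta^*,\qquad\Delta=h-h^*+bA\sigma,\qquad\mathcal E=\|\Delta\|^2+b^2F.$$

The vector $\Delta$ is the error in the local fields. We first show that Step 1 achieves $\mathcal E\lesssim L$. Thus the local fields are estimated as accurately as with independent labels. The difficulty lies in splitting them into $h$ and $\beta A\sigma$. Since $\|A\sigma\|\le\sqrt n$,

$$\|h-h^*\|^2/n\le2\|\Delta\|^2/n+2b^2.\tag{3}$$

So it remains to estimate one scalar, for which Step 1 gives only $b^2\lesssim L/F$.

At the true parameters, $\tau_{ij}$ has conditional mean zero both given $\sigma_{-i}$ and given $\sigma_{-j}$. Perturbing $h_i$ destroys only the first of these properties. The field error therefore biases $T$ only at second order. We prove that

$$T+bJ=O(\sqrt{F\ell}+L)$$

uniformly over candidates in the sieve with $\mathcal E\lesssim L$. Since $J\gtrsim F$, Step 2 has error at most $\rho$. Step 3 passes this accuracy on to $h$ through (3).

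All three steps use the same sample, and at low temperature $A\sigma$ need not concentrate. We handle both issues with self-normalized inequalities, in which the variance proxy is itself random.

### 3.2 The instance-dependent quantities

Following [DDDGK21], define

$$\psi(h,\beta)=b^2F+\Big\|h-h^*+bA\tanh\Big(h^*-\frac{\beta^*}b(h-h^*)\Big)\Big\|^2,$$

where $\tanh$ acts coordinatewise and $\psi=\|h-h^*\|^2$ if $b=0$. With suprema over $\mathcal H\times[-B,B]$, set

$$\mathcal C_1=\sup\frac{\|h-h^*\|^2/n}{\max\{1,\psi(h,\beta)\}},\qquad\mathcal C_2=\sup\frac{b^2}{\max\{1,\psi(h,\beta)\}}.$$

## A Preliminary: concentration at any temperature

Expectations are taken under $\mathbb P=\mathbb P_{h^*,\beta^*}$, and a star denotes evaluation at $(h^*,\beta^*)$. For a matrix, $|\cdot|$ is the entrywise absolute value and $\|\cdot\|_2$ is the spectral norm. By symmetry, $\|A\|_2\le\||A|\|_2\le1$. Put

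$$\xi=\sigma-\tanh z^*,\qquad\gamma=1-\tanh(M+B).$$

Then $\sigma_j\xi_j\ge\gamma$ for all $j$ and $\sigma$.

For a function $f$ on $\{\pm1\}^n$, let $\partial_kf=\frac12(f|_{\sigma_k=1}-f|_{\sigma_k=-1})$ and $\nabla f=(\partial_kf)_k$. For vector-valued $y$, let $\nabla y=(\partial_ky_i)_{i,k}$. The identity $\partial_k(fg)=f\partial_kg+g\partial_kf-2\sigma_k\partial_kf\,\partial_kg$ gives

$$\|\nabla\langle y,y'\rangle\|\le\|(\nabla y)^\top y'\|+\|(\nabla y')^\top y\|+2\|\nabla y\|_2\|\nabla y'\|_F.\tag{4}$$

Call $f$ *$j$-centered* if $\mathbb E[f\mid\sigma_{-j}]=0$. Since $f$ is affine in $\sigma_j$, this implies $f=\xi_j\partial_jf$, and hence $|\partial_jf|\le|f|/\gamma$.

### A.1 Sums of centered terms

In this subsection $g=(g_1,\dots,g_n)$, each $g_j$ is $j$-centered, and $G=\sum_jg_j$.

**Lemma 1.** *For any function $\Psi$, the function $\Phi=G-\Psi$ satisfies*

$$\mathbb Ee^{\Phi}\le\mathbb E\exp\big(\gamma^{-1}\|g\|\,\|\nabla\Phi\|-\Psi\big).$$

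*Proof.* Let $\nu$ be the probability measure proportional to $e^\Phi\mathbb P$. Then $\mathbb E_\nu[\sigma_j\mid\sigma_{-j}]=\tanh(z_j^*+\partial_j\Phi)$. Since $\partial_jg_j$ does not depend on $\sigma_j$,

$$\mathbb E_\nu g_j=\mathbb E_\nu\big[\partial_jg_j\,\big(\tanh(z^*_j+\partial_j\Phi)-\tanh z_j^*\big)\big]\le\gamma^{-1}\mathbb E_\nu|g_j||\partial_j\Phi|.$$

Summing over $j$ and applying Cauchy–Schwarz,

$$\log\mathbb Ee^\Phi=\mathbb E_\nu\Phi-\mathrm{KL}(\nu\|\mathbb P)\le\mathbb E_\nu\big[\gamma^{-1}\|g\|\|\nabla\Phi\|-\Psi\big]-\mathrm{KL}(\nu\|\mathbb P).$$

The Gibbs inequality $\mathbb E_\nu f-\mathrm{KL}(\nu\|\mathbb P)\le\log\mathbb Ee^f$ finishes the proof. ∎

**Lemma 2 (Self-normalization).** *Let $V\ge1$ be a function and $a\ge1$ a number. Suppose that $\|g\|$, $\|\nabla G\|$ and $\|\nabla V\|$ are at most $a\sqrt V$ everywhere. For $t\ge1$, with probability at least $1-e^{-t}$,*

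$$|G|\le C'(\sqrt{tV}+t),$$

*where $C'$ is polynomial in $a$ and $1/\gamma$.*

*Proof.* Put $\alpha=a^2/\gamma$, $\kappa=2\alpha+1$ and $\lambda_0=1/(a\kappa)$. Adding $4t/\lambda_0^2$ to $V$ preserves the hypotheses. So it suffices to prove $|G|\le(4\kappa+3)\sqrt{tV}$ when $V\ge4t/\lambda_0^2$.

Since $|\partial_kV|\le aV$ everywhere, the values of $V$ at neighboring points differ by a factor of at most $1+2a\le3a$. Hence $\|\nabla\log V\|\le3a^2/\sqrt V$.

For $|\lambda|\le\lambda_0$, apply Lemma 1 to $\lambda g$ and $\Psi=\kappa\lambda^2V-\frac12\log V$. We have

$$\gamma^{-1}\|\lambda g\|\|\nabla\Phi\|\le\alpha\big[\lambda^2V(1+\kappa|\lambda|)+\tfrac32a|\lambda|\big]\le2\alpha\lambda^2V+1,$$

and therefore

$$\mathbb E\big[\sqrt Ve^{\lambda G-\kappa\lambda^2V}\big]\le e\,\mathbb E\big[\sqrt Ve^{-\lambda^2V}\big].$$

It follows that $\mathcal I=\int_{-\lambda_0}^{\lambda_0}\sqrt Ve^{\lambda G-\kappa\lambda^2V}d\lambda$ has mean at most $e\sqrt\pi<5$. By Markov's inequality, $\mathcal I\le5e^t$ with probability at least $1-e^{-t}$.

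Restrict the integral to those $\lambda$ that have the sign of $G$ and satisfy $\sqrt t\le|\lambda|\sqrt V\le2\sqrt t$. This gives $\mathcal I\ge\exp(\sqrt{t/V}\,|G|-4\kappa t)$, and the claim follows. ∎

### A.2 Noise vectors

Let $K=I+|A|$, so that $\|K\|_2\le2$. A family of functions $(f_{ij})$ is *local* if

$$|f_{ij}|\lesssim1\quad\text{and}\quad|\partial_kf_{ij}|\lesssim K_{ik}+K_{jk}\qquad\text{for all }i,j,k.$$

Since $\partial_kz_i^*=\beta^*A_{ik}$, uniformly bounded and Lipschitz functions of $(\sigma_i,\sigma_j,z_i^*,z_j^*)$ form a local family.

Let $R\in\{I,A\}$ and let $W$ be any deterministic $n\times n$ matrix. The rows and columns of $R$ have norm at most $1$, so Cauchy–Schwarz gives

$$\Big\|\Big(\sum_j|R_{ij}W_{ij}|\Big)_i\Big\|\le\|W\|_F,\qquad\Big\|\Big(\sum_i|R_{ij}W_{ij}|\Big)_j\Big\|\le\|W\|_F.\tag{5}$$

For a local family, the gradient of $\sum_{i,j}R_{ij}W_{ij}f_{ij}$ is bounded coordinatewise by $CK$ applied to the sum of these two vectors. Thus

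$$\Big\|\nabla\sum_{i,j}R_{ij}W_{ij}f_{ij}\Big\|\lesssim\|W\|_F.\tag{6}$$

**Definition 2.** A *noise vector* has the form $v_i=\sum_jR_{ij}f_{ij}$, where $R\in\{I,A\}$, the family $(f_{ij})$ is local, and each $f_{ij}$ is $j$-centered. Its *compensator* is the linear functional

$$\Gamma_v(W)=\sum_{i,j}R_{ij}W_{ij}\sigma_jf_{ij}.$$

We use three noise vectors.

- The residual $\xi$, with $R=I$ and $f_{ij}=\xi_j$.
- The vector $\eta$ given by $\eta_j=\sigma_je^{-\sigma_jz_j^*}$, with $R=I$ and $f_{ij}=\eta_j$. Here $\eta_j$ is $j$-centered because $\mathbb P[\sigma_j\mid\sigma_{-j}]\propto e^{\sigma_jz_j^*}$.
- The vector $\zeta$ given by $\zeta_i=\sum_jA_{ij}\sigma_i\tau^*_{ij}$, with $R=A$ and $f_{ij}=\sigma_i\tau_{ij}^*\mathbf 1_{i\ne j}$.

To check the last one, note that for $i\ne j$,

$$\tau_{ij}^*=\eta_j\cdot\sigma_i\exp\big(-\sigma_i(z_i^*-\beta^*A_{ij}\sigma_j)\big).$$

The factor after $\eta_j$ does not depend on $\sigma_j$. So both $\tau_{ij}^*$ and $\sigma_i\tau_{ij}^*$ are $j$-centered. From the definitions,

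$$\Gamma_\xi(A)=0,\qquad\Gamma_\zeta(A)=J^*.\tag{7}$$

In the next three lemmas, $v$ is a noise vector, $W$ is deterministic with $\|W\|_2\le1$, and $t\ge1$.

**Lemma 3.** *We have $\|\nabla v\|_2\lesssim1$, and $\mathbb Ee^{\langle u,v\rangle}\le e^{C\|u\|^2}$ for all $u\in\mathbb R^n$. For $0\le\lambda\le c$,*

$$\mathbb Ee^{\lambda\|Wv\|^2}\le e^{4C\lambda\|W\|_F^2}.$$

*In particular, $\|Wv\|\lesssim\|W\|_F+\sqrt t$ with probability at least $1-e^{-t}$.*

*Proof.* Locality gives $|\nabla v|\lesssim K+|R|K$ entrywise, which proves the first claim.

Next, $\langle u,v\rangle=\sum_jg_j$ with $g_j=\sum_iu_iR_{ij}f_{ij}$, which is $j$-centered. Both $\|g\|$ and $\|\nabla\langle u,v\rangle\|$ are $\lesssim\|u\|$. Lemma 1 with $\Psi=0$ proves the second claim.

For the third we use Gaussian linearization, as in [HKZ12]. Let $Z$ be an independent standard Gaussian vector, and let $s_i\le1$ be the singular values of $W$. If $4C\lambda\le1/2$, then

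$$\mathbb Ee^{\lambda\|Wv\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle W^\top Z,v\rangle}\le\mathbb Ee^{2C\lambda\|W^\top Z\|^2}=\prod_i(1-4C\lambda s_i^2)^{-1/2}\le e^{4C\lambda\|W\|_F^2}.$$

The tail bound follows from Markov's inequality. ∎

**Lemma 4.** *With probability at least $1-2e^{-t}$,*

$$|\langle v,W\sigma\rangle-\Gamma_v(W)|\lesssim\sqrt t\,(\|W\sigma\|+\|W\|_F)+t.$$

*Proof.* The expression inside the absolute value is $G=\sum_jg_j$, where

$$g_j=\sum_iR_{ij}f_{ij}\big[(W\sigma)_i-W_{ij}\sigma_j\big].$$

The bracket does not depend on $\sigma_j$, so $g_j$ is $j$-centered. Take

$$V=1+\|W\|_F^2+\|W\sigma\|^2+\|W^\top v\|^2.$$

We check the three hypotheses of Lemma 2.

- By (5) and $\||R|\|_2\le1$, we have $\|g\|\lesssim\|W\sigma\|+\|W\|_F$.
- Apply (4) to $\langle v,W\sigma\rangle$, and (6) to the local family $(\sigma_jf_{ij})$. This gives $\|\nabla G\|\lesssim\|W\sigma\|+\|W^\top v\|+\|W\|_F$.
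- The vector $y=(W\sigma,W^\top v)$ has $\|\nabla y\|_2\lesssim1$ and $\|\nabla y\|_F\lesssim\|W\|_F$. So (4) gives $\|\nabla V\|\lesssim\sqrt V$.

Now apply Lemma 2, and bound $\|W^\top v\|$ by Lemma 3. ∎

The next lemma is a version of the anti-concentration bound of [DDDK21].

**Lemma 5.** *With probability at least $1-3e^{-t}$, we have $\|W\|_F\lesssim\|W\sigma\|+\sqrt t$.*

*Proof.* For every $\sigma$,

$$\Gamma_\xi(W^\top W)=\sum_j(W^\top W)_{jj}\sigma_j\xi_j\ge\gamma\|W\|_F^2.$$

Apply Lemma 4 to $\xi$ and $W^\top W$, and Lemma 3 to $W\xi$. We obtain

$$\|W\|_F^2\lesssim\|W\xi\|\|W\sigma\|+\sqrt t(\|W\sigma\|+\|W\|_F)+t\lesssim(\|W\|_F+\sqrt t)(\|W\sigma\|+\sqrt t).$$

If $\|W\|_F\ge\sqrt t$, divide by $\|W\|_F$. Otherwise the claim is immediate. ∎

## B Proof of the upper bound in Theorem 4

Recall $b$, $\Delta$ and $\mathcal E$ from Section 3.1, and that $L=D+\ell$.

### B.1 The pseudo-likelihood fit

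**Lemma 6.** *With probability at least $1-\delta/2$, every $(h,\beta)\in\mathcal S\times[-B,B]$ satisfies*

$$b^2F\lesssim\|\Delta\|^2+L,\tag{8}$$

$$|\langle\xi,\Delta\rangle|+|\langle\zeta,\Delta\rangle-bJ^*|\lesssim\sqrt L\,\|\Delta\|+L.\tag{9}$$

*Proof.* Fix one of the $N$ affine subspaces. Let $\Pi$ be the orthogonal projection onto the span of all $h-h^*$ with $h$ in that subspace. It is deterministic and has rank at most $p+1\le L$.

Put $W=(I-\Pi)A$ and $t=\log(18N/\delta)\lesssim L$. Apply Lemma 3 to $\Pi\xi$ and $\Pi\zeta$, Lemma 4 to $(\xi,W)$ and $(\zeta,W)$, and Lemma 5 to $W$. The total failure probability over all $N$ subspaces is at most $9Ne^{-t}=\delta/2$. The rest of the argument is deterministic.

Let $h$ lie in the subspace and let $|\beta|\le B$. Then $(I-\Pi)\Delta=bW\sigma$, so $|b|\|W\sigma\|\le\|\Delta\|$. Moreover,

$$F=\|W\|_F^2+\|\Pi A\|_F^2\lesssim\|W\sigma\|^2+L.$$

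Multiplying by $b^2\le4B^2$ proves (8).

For $v\in\{\xi,\zeta\}$, decompose

$$\langle v,\Delta\rangle-b\Gamma_v(A)=\langle\Pi v,\Delta\rangle+b\big[\langle v,W\sigma\rangle-\Gamma_v(W)\big]-b\Gamma_v(\Pi A).$$

In absolute value, the first term is $\lesssim\sqrt L\|\Delta\|$ and the second is $\lesssim\sqrt L(\|\Delta\|+|b|\sqrt F)+L$. For the third, Cauchy–Schwarz gives

$$|\Gamma_\xi(\Pi A)|\lesssim\sum_i|(\Pi A)_{ii}|\le\|\Pi\|_F\|A\|_F\le\sqrt{LF},$$

$$|\Gamma_\zeta(\Pi A)|\lesssim\|A\|_F\|\Pi A\|_F\le\sqrt{LF}.$$

By (8), $|b|\sqrt{LF}\lesssim\sqrt L\|\Delta\|+L$. Together with (7), this proves (9). ∎

Fix $h_0\in\mathcal S$ with $\|h_0-h^*\|^2\le n\epsilon^2\le D$.

**Lemma 7.** *On the event of Lemma 6, every $(h,\beta)\in\mathcal S\times[-B,B]$ with $\varphi(h,\beta)\le\varphi(h_0,\beta^*)+1$ has $\mathcal E\lesssim L$.*

*Proof.* All local fields lie in $[-M-B,M+B]$, where the second derivative of $\log\cosh$ lies in $[\gamma,1]$. By Taylor's theorem,

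$$\frac\gamma2\|\Delta\|^2\le\varphi(h,\beta)-\varphi^*+\langle\xi,\Delta\rangle\le\frac12\|\Delta\|^2.\tag{10}$$

At $(h_0,\beta^*)$, the upper bound and (9) give $\varphi(h_0,\beta^*)-\varphi^*\le CL$. At $(h,\beta)$, the lower bound and (9) then give $\|\Delta\|^2\lesssim\sqrt L\|\Delta\|+L$. So $\|\Delta\|^2\lesssim L$, and (8) completes the proof. ∎

### B.2 The correction

**Lemma 8.** *For $t\ge1$, with probability at least $1-2e^{-t}$, we have $|T^*|\lesssim\sqrt{tF}+t$.*

*Proof.* We have $T^*=\sum_jg_j$, where $g_j=\sum_iA_{ij}\tau_{ij}^*$ is $j$-centered. Write $\tau_{ij}^*=\eta_i\eta_j+A_{ij}\omega_{ij}$, where

$$\omega_{ij}=\eta_i\eta_j\,\frac{e^{\beta^*A_{ij}\sigma_i\sigma_j}-1}{A_{ij}}$$

and $\omega_{ij}=0$ if $A_{ij}=0$. The fraction is a function of $(\sigma_i,\sigma_j)$ bounded by $Be^B$, so $(\omega_{ij})$ is local. Now

$$g_j=\eta_j(A\eta)_j+\sum_iA_{ij}^2\omega_{ij},\qquad T^*=\langle\eta,A\eta\rangle+\sum_{i,j}A_{ij}^2\omega_{ij}.$$

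Let $V=1+F+\|A\eta\|^2$. By (5) with $R=W=A$, we have $\|g\|\lesssim\sqrt V$. Since $\|\nabla\eta\|_2\lesssim1$ and $\|A\nabla\eta\|_F\lesssim\sqrt F$, inequalities (4) and (6) give $\|\nabla T^*\|+\|\nabla V\|\lesssim\sqrt V$. Apply Lemma 2, and bound $\|A\eta\|$ by Lemma 3. ∎

**Lemma 9.** *For every $\sigma$ and every $(h,\beta)\in\mathcal H\times[-B,B]$, we have $J\gtrsim F$ and*

$$|T+bJ|\le|T^*|+2|\langle\zeta,\Delta\rangle-bJ^*|+C\mathcal E.$$

*Proof.* The first claim holds because $\sigma_i\sigma_j\tau_{ij}\ge e^{-2M-3B}$.

For the second, write $\tau_{ij}=\tau_{ij}^*e^{q_{ij}}$, where

$$q_{ij}=-\sigma_i\Delta_i-\sigma_j\Delta_j+bA_{ij}\sigma_i\sigma_j.$$

Then $|q_{ij}|\le4M+6B$, and $\|A\|_\infty\le1$ gives $\sum_{i,j}|A_{ij}|q_{ij}^2\le6\mathcal E$. Expanding the exponential and using the symmetry of $A$ and $\tau^*$,

$$T=T^*-2\langle\zeta,\Delta\rangle+bJ^*+O(\mathcal E).$$

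Similarly,

$$|J-J^*|\lesssim\sum_{i,j}A_{ij}^2|q_{ij}|\le\Big(\sum_{i,j}|A_{ij}|^3\Big)^{1/2}\Big(\sum_{i,j}|A_{ij}|q_{ij}^2\Big)^{1/2}\lesssim\sqrt{F\mathcal E}.$$

Since $|b|\sqrt F\le\sqrt{\mathcal E}$, this gives $bJ=bJ^*+O(\mathcal E)$. Adding the two expansions yields

$$T+bJ=T^*-2\big(\langle\zeta,\Delta\rangle-bJ^*\big)+O(\mathcal E).\qquad∎$$

### B.3 Completing the proof

With probability at least $1-\delta$, the event of Lemma 6 holds, $|T^*|\lesssim\sqrt{\ell F}+\ell$ by Lemma 8, and $\|A\xi\|^2\lesssim F+\ell$ by Lemma 3. We work on this event.

By Lemma 7, the pair $(\bar h,\bar\beta)$ has $\mathcal E\lesssim L$. Apply Lemma 9 and (9) at this pair. For a suitable $C_\star$,

$$|\tilde\beta-\beta^*|=\frac{|T+bJ|}J\le C_\star\Big(\sqrt{\frac\ell F}+\frac LF\Big)=\rho.\tag{11}$$

Hence $(h_0,\beta^*)$ is feasible in Step 3. From now on $b$, $\Delta$ and $\mathcal E$ refer to $(\hat h,\hat\beta)$. Lemma 7 gives $\mathcal E\lesssim L$, and the constraint gives $|b|\le2\min\{\rho,B\}$. Therefore

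$$b^2\lesssim\min\Big\{1,\frac\ell F+\frac{\ell^2}{F^2}+\frac{D^2}{F^2}\Big\}\lesssim\frac\ell F+\frac{D^2}{F^2}.$$

Together with (3) and $\ell/n\le\ell/F$, this proves the first entry of both minima.

For the second entries we use the mean-field comparison of [DDDGK21]. Let $u=\hat h-h^*$. If $b\neq0$, then $h^*-\beta^*u/b=z^*-\beta^*\Delta/b$, so

$$u+bA\tanh(h^*-\beta^*u/b)=\Delta-bA\xi+bA\big[\tanh(z^*-\beta^*\Delta/b)-\tanh z^*\big].$$

The right side has norm at most $(1+B)\|\Delta\|+|b|\|A\xi\|$. Thus $\psi(\hat h,\hat\beta)\lesssim\mathcal E+\ell\lesssim L$. If $b=0$, then $\psi=\mathcal E\lesssim L$ directly. The definitions of $\mathcal C_1$ and $\mathcal C_2$ now give $\|u\|^2/n\lesssim\mathcal C_1L$ and $b^2\lesssim\mathcal C_2L$. ∎

## C Lower bounds

In this appendix $M=B=1$, so all constants are universal.

Let $m=\lfloor n/r\rfloor\ge2$ and choose $r$ disjoint blocks of $m$ vertices. Set $A_{ij}=1/(m-1)$ for distinct $i,j$ in the same block, and $A_{ij}=0$ otherwise. Let $\mathbf e$ be the indicator vector of the union of the blocks. Then

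$$F=\frac{rm}{m-1}\in[r,2r],\qquad A\mathbf e=\mathbf e,\qquad\|\mathbf e\|^2\ge n/2.$$

Put $\mu=\tanh(1/2)$. Under $\mathbb P_{\mathbf e/2,0}$ the spins are independent and $\xi=\sigma-\mu\mathbf e$.

### C.1 Replacing an interaction by a bounded random field

The Hubbard–Stratonovich transform writes a Curie–Weiss block as a mixture of product measures, but its random field is unbounded. We make the field bounded by Gaussian quadrature.

We use the following classical fact. For $Q>1$ and $m\ge1$, there is a random variable $U$ with

$$\mathbb EU^k=Q^{k(k+1)/2}\qquad(0\le k\le2m+1).\tag{12}$$

It is supported on the eigenvalues of the symmetric tridiagonal matrix with

- diagonal entries $Q^{2k+1}+Q^{2k}-Q^k$, for $0\le k\le m$;
- off-diagonal entries $(Q^{4k-1}-Q^{3k-1})^{1/2}$, for $1\le k\le m$.

This is the $(m+1)$-point Gauss rule [Sze75, §3.4] for the log-normal law with these moments. The entries are the recurrence coefficients of the Stieltjes–Wigert polynomials with $q=1/Q$ [KLS10, §14.27].

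**Lemma 10.** *Let $m\ge2$ and $0<t\le c$. There are a random variable $Y\in[-1/4,1/4]$ and a number $y_0\in[t\tanh(1/4),1/4]$ with $\mathbb E(Y-y_0)^2\le Ct/m$, such that the following holds. If, given $Y$, the spins $\sigma_1,\dots,\sigma_m$ are independent with mean $\tanh(1/2+Y)$, then their marginal law is proportional to*

$$\exp\Big(\frac{tS^2}{2(m-1)}+\frac S2\Big),\qquad S=\sum_i\sigma_i.$$

*Proof.* Take $Q=e^{4t/(m-1)}$, so that $Q^{4m}\le e^{32t}$. The diagonal entries above are $1+O(t)$ and the off-diagonal entries are $O(\sqrt t)$. Hence $|U-1|\le C\sqrt t$. For small $t$, the variable

$$Y_0=\tfrac12\log U-\tfrac{m+1}4\log Q$$

lies in $[-1/4,1/4]$. By (12), $\mathbb Ee^{2kY_0}=Q^{k(k-m)/2}$ for $0\le k\le m+2$.

Let $k=(S+m)/2$ be the number of positive spins. Define the joint law of $(Y,\sigma)$ to be proportional to $\Pr[Y_0=y]\,e^{(1+2y)k}$. Given $Y$, the spins have the required product law. Their marginal law is proportional to $e^kQ^{k(k-m)/2}$, and hence to $e^{S/2}Q^{S^2/8}$, as claimed.

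The same moment formula gives

$$\mathbb E[e^{2Y}\mid\sigma]=Q^{(S+1)/2},\qquad\mathbb E[e^{4Y}\mid\sigma]=Q^{S+2}.$$

Define $y_0=\frac12\log\mathbb Ee^{2Y}\le1/4$. Since $\mathbb ES\ge m\tanh(1/4)$, Jensen's inequality gives $y_0\ge\frac14\mathbb ES\,\log Q\ge t\tanh(1/4)$.

Let $w=\mathbb E(Y-y_0)^2$. Conditioning on $Y$ shows that $\operatorname{Var}S\le m+m^2w$. Conditioning on $\sigma$ shows that

$$w\lesssim\operatorname{Var}(e^{2Y})=\mathbb E[Q^{S+2}-Q^{S+1}]+\operatorname{Var}(Q^{(S+1)/2})\lesssim\frac tm+\frac{t^2}{m^2}\operatorname{Var}S\lesssim\frac tm+t^2w.$$

For small $t$, the last term can be absorbed into the left side. ∎

### C.2 Proof of Theorem 5

Let

$$\mathcal H=\{h\in[-1,1]^n:\ \|h-a\mathbf e\|^2\le D\text{ for some }a\in[-1,1]\}.$$

This class is convex and symmetric. The segment $\{a\mathbf e:|a|\le1\}$ is a sieve of cost $D+2$. It suffices to prove the lower bound for each term separately.

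**The term $D/n$.** Take $\beta^*=0$, and let the $h_i^*$ be independent and uniform on $\{\pm\epsilon\}$, with $\epsilon=\frac12\sqrt{D/n}$. Given $\sigma$, each sign of $h_i^*$ has posterior probability at least $(1-\tanh\epsilon)/2\ge1/4$.

So the fraction of coordinates with $|h_i'-h_i^*|\ge\epsilon$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. For some fixed $h^*\in\mathcal H$, we conclude that $\|h'-h^*\|^2/n\ge D/(32n)$ with probability at least $1/8$.

**The term $\ell/F$.** Let $t=c\min\{1,\sqrt{\ell/F}\}$. Compare $P_0=\mathbb P_{\mathbf e/2,0}$ with $P_1=\mathbb P_{(1/2-t\mu)\mathbf e,\,t}$. Since $A\mathbf e=\mathbf e$, the ratio $P_1/P_0$ is proportional to $e^G$, where

$$G=\tfrac t2\,\xi^\top A\xi,\qquad\xi=\sigma-\mu\mathbf e.$$

Under $P_0$, the terms $g_j=\frac t2\xi_j(A\xi)_j$ are $j$-centered, and $\nabla G=tA\xi$. For small $c$, Lemmas 1 and 3 give

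$$\mathrm{KL}(P_0\|P_1)=\log\mathbb E_0e^G\le\log\mathbb E_0e^{t^2\|A\xi\|^2/\gamma}\le Ct^2F\le\tfrac12\log(1/\delta).$$

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So one of them is at least $\sqrt\delta/4\ge\delta$. The two models differ by $t$ in $\beta$ and by at least $t\mu\sqrt{n/2}$ in $h$. This proves both bounds for this term.

**The term $D^2/F^2$.** Let $t=c\min\{1,D/r\}$. Take independent copies $Y_1,\dots,Y_r$ of the variable in Lemma 10. Let $H$ be the random field that equals $1/2+Y_j$ on block $j$ and $0$ outside the blocks. Lemma 10 gives the exact identity

$$\mathbb E_H\,\mathbb P_{H,0}=\mathbb P_{\mathbf e/2,\,t}.\tag{13}$$

For small $c$, we have $\mathbb E\|H-(1/2+y_0)\mathbf e\|^2\le Crt\le D/2$. Hence the event

$$\mathcal G=\{\|H-(1/2+y_0)\mathbf e\|^2\le D\}$$

has probability at least $1/2$. On $\mathcal G$ we have $H\in\mathcal H$.

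Consider any test between $(\mathbf e/2,t)$ and the family of pairs $(H,0)$ arising on $\mathcal G$. If it errs with probability less than $1/4$ under $(\mathbf e/2,t)$, then by (13) it outputs $(\mathbf e/2,t)$ with probability more than $3/4$ under the mixture. This output and $\mathcal G$ then occur together with probability at least $1/4$. So the test errs with probability at least $1/4$ under some member of the family.

The two hypotheses differ by $t$ in $\beta$, which proves the bound for $\beta$. On $\mathcal G$ we also have

$$\|H-\mathbf e/2\|\ge y_0\sqrt{n/2}-\sqrt D.$$

If $t^2\ge C'D/n$ for a large constant $C'$, this is $\gtrsim t\sqrt n$, which proves the bound for $h$. Otherwise $t^2\lesssim D/n$, and the bound follows from the first part. ∎

### C.3 Proof of Theorem 6

Let $(h^*,\beta^*)=(\mathbf e/2,0)$. Partition the $n$ vertices into $D$ groups, each of size at least $n/(2D)$, and put

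$$Z=\sum_{\text{groups }I}\Big|\sum_{i\in I}\xi_i\Big|.$$

The $\xi_i$ are independent, centered and bounded, with variances in $[3/4,1]$. Apply the moment inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ to each group sum. It gives $\mathbb EZ\ge2c_0\sqrt{nD}$ for a universal $c_0\in(0,1/2]$. Moreover,

$$\operatorname{Var}Z\le n,\qquad\mathbb E\|A\xi\|^2\le F,\qquad\mathbb E(\xi^\top A\xi)^2\le2F.$$

For $C_0$ large, the inequalities of Markov and Chebyshev show that, with probability at least $0.94$,

$$Z\ge c_0\sqrt{nD},\qquad\|A\xi\|^2\le50F,\qquad|\xi^\top A\xi|\le10\sqrt F.\tag{14}$$

Set $\epsilon=\frac{c_0}2\sqrt{D/n}$ and $t=\frac{c_0^2}{480}\sqrt{D/F}$. Let $\mathcal U$ consist of the $2^D$ vectors that are constant on each group, with values $\pm\epsilon$. Take

$$\mathcal H=\{h^*\}\cup\{h^*-t\mu\mathbf e+u:u\in\mathcal U\}\subseteq[-1,1]^n.$$

Choose $u\in\mathcal U$ with $\langle\xi,u\rangle=\epsilon Z$. The candidate $(h^*-t\mu\mathbf e+u,\,t)$ has $\Delta=u+tA\xi$. By (10) and (14), at this candidate

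$$\varphi-\varphi^*\le-\epsilon Z+n\epsilon^2+10t\sqrt F+50t^2F\le-c_0^2D/8.$$

On the other hand, apply Lemma 6 to the one-point class $\{h^*\}$. Together with (10), it shows that with probability at least $0.98$, we have $\varphi(h^*,\beta)-\varphi^*\ge-C$ for all $\beta\in[-1,1]$.

For $C_0$ large, it follows that with probability at least $0.9$ no MPLE selects $h^*$. Every other $h\in\mathcal H$ satisfies

$$\|h-h^*\|\ge t\mu\sqrt{n/2}-\sqrt D\gtrsim\sqrt{nD/F},$$

because $F\le2n/C_0$. ∎

## D Applications

In each case we exhibit a sieve and apply Theorem 4.

### D.1 Linear class

The set $\mathcal H$ lies in the column space of $X$. So $\mathcal S=\mathcal H$ is a sieve of cost $d+1$, which proves Theorem 1. ∎

### D.2 Sparse linear class

In part (a) we may take $s$ to be an integer. The set $\mathcal H$ lies in $\binom ds\le(ed/s)^s$ subspaces of dimension at most $s$. So $\mathcal S=\mathcal H$ has cost $O(s\log(ed/s))$.

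For part (b), suppose in general that $\log\mathcal N(\epsilon)\le a^2/\epsilon^2$ for all $\epsilon>0$. Choosing $\epsilon^2=a/\sqrt n$ gives a net of cost

$$D=1+2a\sqrt n.\tag{15}$$

Here $\mathcal H$ lies in the convex hull of $2d$ vectors of norm at most $sM\sqrt n$. By Maurey's lemma [Ver18, Corollary 0.0.4], this hull is covered by $(2d)^{\lceil s^2M^2/\epsilon^2\rceil}$ balls of radius $\epsilon\sqrt n$, and one ball suffices if $\epsilon\ge sM$. Moving the centers into $\mathcal H$ at most doubles the radius. So we may take $a\lesssim s\sqrt{\log2d}$, and (15) proves Theorem 2(b). ∎

**Remark 1 (No discretization).** For $h\in\mathcal H$, let $\pi(h)\in\mathcal S$ be its approximant, and put $\mathcal K=\{0\}\cup\{h-\pi(h):h\in\mathcal H\}$. Let $w(\mathcal K)=\mathbb E\sup_{u\in\mathcal K}\langle Z,u\rangle$, with $Z$ standard Gaussian. If $w(\mathcal K)\lesssim D$, then Steps 1 and 3 may be run over $\mathcal H$ itself.

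Indeed, by Lemma 3 each $v\in\{\xi,\zeta\}$ is sub-Gaussian. Talagrand's comparison inequality [Ver18, §8.6] then gives, with probability at least $1-2e^{-t}$,

$$\sup_{u\in\mathcal K}|\langle v,u\rangle|\lesssim w(\mathcal K)+\sqrt t\sup_{u\in\mathcal K}\|u\|\lesssim D+t.$$

Replacing $\pi(h)$ by $h$ changes $\Delta$ by an element of $\mathcal K$, whose norm is at most $\sqrt D$. So (8) and (9) extend to all of $\mathcal H$ after adjusting constants, and the rest of Appendix B is unchanged.

In Theorem 2(b), $w(\mathcal K)\le2s\,\mathbb E\|X^\top Z\|_\infty\lesssim s\sqrt{n\log2d}$, so this condition holds.

### D.3 Neural network regression

Theorem 3.3 of [BFT17] bounds the logarithm of the Euclidean covering number of the network outputs, at radius $\epsilon'$, by $\|X\|_F^2\mathcal R^2\log(2d^2)/\epsilon'^2$. Since $\|X\|_F^2\le n$, we obtain $\log\mathcal N(\epsilon)\lesssim\mathcal R^2\log(2d)/\epsilon^2$. Now (15) proves Theorem 3. ∎
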